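# The Limits of Efficient Class Filtering with Bayesian Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antonucci and Zaffalon showed how to compute efficiently the undominated classes of a *conservative updating* problem whose *s-network* is a polyforest, and proposed this as a pre-processing step for traditional classification. We determine how far such a step can be improved. Say that a method for discarding classes has *slack* $g$ if every class it keeps has upper posterior probability at least $2^{-g}$. Dominance can have slack linear in the size $n$ of the s-network, already with three classes. We give a polynomial-time refinement of dominance, for polyforests, that keeps every class which is optimal under some missingness process. With $r$ classes and bounded likelihood ratios, its slack is $O(\sqrt r)$ on s-networks without arcs, $O(r)$ on paths, and $O(r\log(2+n/r^{3/2}))$ on polyforests of bounded degree. Unless P=NP, all three bounds are optimal up to constant factors for $r^{3/2}\le n\le r^{O(1)}$, even among methods that need only keep the traditional classification. Without a degree bound, slack $n^{1-\delta}$ is NP-hard to achieve for every $\delta>0$. The same exponents govern the approximation of the upper probability itself.

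*Key words:* Bayesian networks, missing data, conservative updating rule, credal classification, hardness of approximation, discrepancy.

## 1 Introduction

Suppose that a Bayesian network is used to predict a class, and that some attributes are missing for unknown reasons. The *conservative updating rule* (CUR) of de Cooman and Zaffalon [1] considers all the completions of the observation. It discards a class when a single competitor is more probable under each of them. Antonucci and Zaffalon [2] proved that this test is coNP-complete, and solved it in linear time when a graph derived from the Markov blanket of the class, the *s-network*, is a polyforest. The traditional classification always survives the test, so they suggested running it before traditional inference, which can be much more expensive.

A surviving class can nevertheless be hopeless, because it may lose by a wide margin to different competitors under different completions. Two questions follow. Can an efficient method discard such classes? And how hopeless can a class be while still escaping every efficient method? We measure this by the *slack* $g$ of the method: every class that it keeps must reach posterior probability $2^{-g}$ under some completion.

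Both questions concern the upper probability prescribed by CUR, which can be viewed as an inference in a credal network [3]. Mauá, de Campos, Benavoli and Antonucci [4] proved exact inference NP-hard in credal trees, by a reduction that essentially maximizes the posterior probability of one of three classes of a naive Bayes model. Its gap is exponentially small. Indeed, an approximation scheme exists when the treewidth and all the cardinalities, including the number of classes, are bounded [5]. For the related MAP problem, de Campos [6] proved strong inapproximability on trees with large cardinalities, using probabilities equal to zero and one. To our knowledge, no matching bounds were known for CUR with many classes and probabilities bounded away from zero.

We give such bounds. Let $r$ be the number of classes and $n$ the number of nodes of the s-network. Assume that the likelihood ratios are bounded, in the sense of Section 2.2, and that P≠NP. The best slack achievable in polynomial time is then as follows.

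| s-network | best slack | range of $n$ |
|---|---|---|
| no arcs | $\Theta(\sqrt r)$ | $r\le n\le r^{O(1)}$ |
| disjoint paths | $\Theta(r)$ | $r^{3/2}\le n\le r^{O(1)}$ |
| polyforest, fixed degree bound $\Delta\ge4$ | $\Theta(r\log(2+n/r^{3/2}))$ | $r^{3/2}\le n\le r^{O(1)}$ |

On polyforests of unbounded degree, slack $n^{1-\delta}$ is out of reach for every $\delta>0$. There the algorithm of [2], whose slack is $O(n+\log r)$, is nearly optimal.

The lower bounds are proved in Section 3. Section 4 presents one algorithm, based on linear programming, that attains all three entries of the table, and Section 5 analyses it.

Several ideas are borrowed. The first row of the table is essentially a translation of Spencer's theorem [7] and of the hardness of discrepancy due to Charikar, Newman and Nikolov [8], whose Hadamard amplification we use throughout. Rounding by repeated halving comes from Lovász, Spencer and Vesztergombi [9]. Patching two solutions together by a topological argument was used for budgeted matchings by Grandoni, Ravi, Singh and Zenklusen [10]. The main new work is in the other two rows, and especially in the construction showing that the logarithm for trees is computationally unavoidable.

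Section 6 discusses the scope of the results and Section 7 concludes. Appendix A contains the proofs that are not given in the text.

## 2 Setup

### 2.1 Robust Classification

We consider Bayesian networks over finite variables, with positive rational probabilities given by tables. The class variable $C$ takes values in a set $\mathscr C$ of size $r\ge2$. Some attribute variables are observed, with joint value $e$, and the others are missing. A joint value $x$ of the missing variables is a *completion*. The upper probability of a class is

$$\overline p(c|e,*):=\max_x p(c|e,x).$$

Class $c'$ *dominates* $c$ if $p(c'|e,x)>p(c|e,x)$ for all $x$.

As in [1], the missingness process may depend on the attributes but not, given these, on the class. It therefore yields a posterior proportional to $\sum_x m(x)p(c,e,x)$, where $m\ge0$ is not identically zero. A class is *admissible* if it maximizes this expression for some $m$. Admissible classes are undominated. A constant $m$ corresponds to data missing at random, and a maximizer of $p(c|e)$ is called a *traditional classification*.

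**Definition 1** *A* filter *is an algorithm that, given a network and $e$, returns a set of classes. It is* safe *if the set always contains every traditional classification. It has* slack $g$ *on a family of instances if every returned class satisfies $\overline p(c|e,*)\ge2^{-g}$.*

Logarithms are in base two. An admissible class has upper probability at least $1/r$, so slack $\log r$ is achievable if running time is ignored.

### 2.2 S-networks

Following [2], call $C$ and its children *special*. The nodes of the *s-network* $\mathscr G$ are the special nodes and their missing parents. Its arcs are those of the Bayesian network that go from a missing attribute variable to a special node. It is a *polyforest* if it has no undirected cycle. Degrees and paths always refer to the undirected graph, and $n$ is the number of nodes of $\mathscr G$.

Fix a class $c$. For a special node $v$ and a class $c'$, let $\ell_v^{c'}(x)$ be the logarithm of the ratio between the entries of the table of $v$ selected by $(c',e,x)$ and by $(c,e,x)$. For the other nodes set $\ell_v^{c'}:=0$. All remaining factors of the joint probability cancel, so

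$$\ell^{c'}(x):=\sum_{v}\ell_v^{c'}(x)=\log\frac{p(c',e,x)}{p(c,e,x)}.\tag{1}$$

We write $\ell_v(x)$ and $\ell(x)$ for the corresponding vectors in $\mathbb R^r$. The vector $\ell_v(x)$ depends only on the values of $v$ and of its parents in $\mathscr G$.

An instance has *range* at most $B$ if $\|\ell_v(x)-\ell_v(y)\|_\infty\le B$ for all $c,v,x,y$. This is what we mean by bounded likelihood ratios. If the entries of the special nodes' tables are at least $\delta$, the range is at most $2\log(1/\delta)$. When $C$ has no missing parents, its own table is irrelevant to the range.

If $c$ is undominated, each $\ell^{c'}$ is nonpositive at some completion, and hence at most $Bn$ at all of them. So the algorithm of [2] is a safe filter of slack $Bn+\log r$.

### 2.3 Three Known Results

We use the following facts.

**(F1)** [11] There is $\varepsilon\in(0,1)$ for which the following problem is NP-hard. The input is a CNF formula with three distinct variables in each clause and five occurrences of each variable. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\varepsilon$ of the clauses.

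**(F2)** (Hobby and Rice [12]) For every integrable $d:[0,N]\to\mathbb R^r$ there is $\sigma:[0,N]\to\{\pm1\}$, with at most $r$ sign changes, such that $\int\sigma d=0$.

**(F3)** (Spencer [7], combined with [9]; see [13, Chapter 4]) There is an absolute constant $K$ such that, for all $d_1,\dots,d_N\in[-1,1]^r$ and $t\in[-1,1]^N$, some $\sigma\in\{\pm1\}^N$ satisfies $\|\sum_i(\sigma_i-t_i)d_i\|_\infty\le K\sqrt r$.

For a set $S$ of nodes of a graph, $\operatorname{cut}(S)$ is the number of edges with exactly one endpoint in $S$. For a sign vector $\sigma$, $\operatorname{cut}(\sigma)$ is the number of edges whose endpoints have different signs. Node weights are extended to sets by summation.

## 3 Hardness of Filtering

**Theorem 2** *There is an absolute constant $\gamma>0$ with the following property. Let $n=n(r)$ be a polynomially bounded integer function, computable in time polynomial in $r$. Given an instance with $r$ classes, an s-network of $n$ nodes and a class $c_0$, it is NP-hard to distinguish*

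$$p(c_0|e)>1/2\qquad\text{from}\qquad\overline p(c_0|e,*)<2^{-g}$$

*in each of these cases:*

*(a) $\mathscr G$ has no arcs, $n\ge r$, and $g=\gamma\sqrt r$;*

*(b) $\mathscr G$ consists of disjoint paths, $n\ge r^{3/2}$, and $g=\gamma r$;*

*(c) $\mathscr G$ is a polyforest of degree at most four, $n\ge r^{3/2}$, and $g=\gamma r\log(2+n/r^{3/2})$;*

*(d) $\mathscr G$ consists of disjoint stars, $n\ge r$, and $g=\gamma n/\sqrt r$.*

*This holds even if all attributes are Boolean, $C$ is a root, and the conditional probabilities of its children lie in $[1/3,2/3]$, so that the range is at most two.*

The reduction represents each Boolean unknown by a forest of missing attributes. Setting the whole forest to zero, or to one, is free. Any setting far from both must be expensive.

**Definition 3** *Fix an integer $q\ge1$. An $(M,\kappa)$-*switch *is a forest $H$ with node weights $\mu(v)\in\{0,1\}$ and rational $\nu(v)\in[-2,2]$, such that $\mu(H)=M\ge1$ and $\nu(H)=0$, and such that every set $S$ of nodes with $1/10<\mu(S)/M<9/10$ satisfies*

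$$\operatorname{cut}(S)+|\nu(S)|/\sqrt q\ge\kappa.$$

With $\nu=0$ there are three easy examples. A single node is a $(1,1)$-switch. A path of $M$ nodes of weight one is an $(M,1)$-switch. A star with $M$ leaves of weight one, and a centre of weight zero, is an $(M,M/10)$-switch.

A tree of bounded degree can be divided into two comparable parts by cutting a few edges. The second weight $\nu$ is what makes a large $\kappa$ possible in this case.

**Lemma 4** *There is a constant $h_0$ such that, for all $h\ge h_0$ and $q\ge1$, one can construct in time polynomial in $2^hq$ an $(M,\kappa)$-switch of degree at most four, with at most $2^{h+3}\sqrt q$ nodes, $\kappa=h/880$ and $M\ge\kappa\sqrt q$.*

**Proof of Theorem 2** Take a formula as in (F1), with $q$ clauses. By taking disjoint copies we may assume that $q$ is large. Set $r:=32q$.

*Equations.* Replace each clause by the equation $l_1+l_2+l_3+y+y'=3$. Here each literal $l_i$ is a variable or one minus a variable, and $y,y'$ are new unknowns. This gives a system $At=b$ in $s\le3q$ unknowns. The entries of $A$ lie in $\{0,\pm1\}$, with at most five nonzero entries in each row and column. If the formula is satisfiable, the system has a Boolean solution. Otherwise every Boolean vector violates at least $\varepsilon q$ equations, each by at least one.

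*Penalty functions.* Take $s$ disjoint copies of an $(M,\kappa)$-switch, to be chosen later, and add isolated nodes to reach a total of $n-1$. Associate a bit $x_v$ with each node. Let $S_j$ be the set of nodes of the $j$-th copy with $x_v=1$, and put

$$t_j:=\mu(S_j)/M,\qquad u_j:=\nu(S_j).$$

Let $Z$ be the Sylvester–Hadamard matrix whose order $Q$ is the power of two in $[3q,6q)$. We pad vectors with zeros to length $Q$. Since $Z^{\mathsf T}Z=QI$, we have $\|Zy\|_\infty\ge\|y\|_2$ for all $y$. Consider the $4Q+1$ functions

$$f_0(x):=\sum_j\operatorname{cut}(S_j),\qquad\pm\frac M5\big(Z(At-b)\big)_i,\qquad\pm\frac12(Zu)_i\qquad(i=1,\dots,Q).\tag{2}$$

Apart from $f_0$, they are affine in $x$, and the coefficient of each $x_v$ lies in $[-1,1]$.

Call $x$ *honest* if it is constant on every copy and the resulting Boolean vector $t$ solves $At=b$. An honest $x$ exists if the formula is satisfiable, and all the functions (2) vanish on it.

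If the formula is not satisfiable, we claim that for every $x$ one of the functions (2) is at least

$$\Lambda:=\frac{\varepsilon}{70}\min\{\kappa q,\;M\sqrt q\}.\tag{3}$$

Call the $j$-th copy *undecided* if $1/10<t_j<9/10$.

Suppose first that fewer than $\varepsilon q/10$ copies are undecided. Round $t$ to a nearest Boolean vector. At least $\varepsilon q/2$ of the equations that this vector violates involve no undecided copy. For each of them $|(At-b)_i|\ge1-5/10$. Hence $\|At-b\|_2\ge\sqrt{\varepsilon q/8}$, and a function of the second kind is at least $(M/5)\sqrt{\varepsilon q/8}\ge\Lambda$.

Otherwise Definition 3 gives $f_0(x)+\|u\|_1/\sqrt q\ge\kappa\varepsilon q/10$. So either $f_0(x)\ge\kappa\varepsilon q/20$, or

$$\|u\|_2\ge\frac{\|u\|_1}{\sqrt{3q}}\ge\frac{\kappa\varepsilon q}{20\sqrt3}.$$

In the latter case a function of the third kind is at least $\kappa\varepsilon q/70$. This proves the claim.

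*The network.* Orient each tree away from a root. Each node $v$ becomes a missing Boolean attribute $X_v$, whose parents are $C$ and the parent of $v$, if any. The s-network is our forest together with the isolated node $C$.

Given $c_0$, all attributes are independent and uniform. We introduce a class $c_f$ for each function $f$ in (2), and further classes with $f=0$ to reach a total of $r$.

For an affine function $f=w_0+\sum_vw_vx_v$, choose rationals $\omega_v\in[1/2,2]$ with $|\log\omega_v-w_v|\le1/(2n)$. Given $c_f$, let $X_v=1$ with probability $\omega_v/(1+\omega_v)$, whatever its other parent. Then

$$\frac{p(x|c_f)}{p(x|c_0)}=\beta_f\prod_v\omega_v^{x_v},\qquad\beta_f:=\prod_v\frac2{1+\omega_v}.$$

For $f=f_0$, let the roots be uniform, and let every other attribute differ from its parent with probability $2/3$. The ratio is then $\beta_f2^{f_0(x)}$, where $\beta_f$ is $2/3$ raised to the number of edges. Put $w_0:=0$ in this case.

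Define the prior by $p(c_f)/p(c_0):=2^{[w_0]}/(8r\beta_f)$, where $[w_0]$ is an integer nearest to $w_0$. All these numbers have polynomially many bits, and

$$\left|\log\frac{p(c_f,x)}{p(c_0,x)}-f(x)+\log(8r)\right|\le1.\tag{4}$$

For honest $x$, every ratio in (4) is at most $1/(4r)$, so $p(c_0|x)\ge4/5$. For an unsatisfiable formula, $p(c_0|x)\le16r\,2^{-\Lambda}$ for all $x$.

*The evidence.* It remains to make $c_0$ the traditional classification in the satisfiable case. List the nodes of each copy in any order. Add a Boolean *test node* for each two consecutive nodes, checking that they are equal. Add one for each equation, checking it on the first nodes of its five copies. The parents of a test node are the attributes it checks. It is true with probability $1/2$ if the check passes, and with probability $\eta/2$ otherwise, where $\eta:=3^{-n}/10$. The evidence $e$ says that all test nodes are true.

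The test nodes lie outside the Markov blanket of $C$. They leave the s-network unchanged, and $p(c|e,x)=p(c|x)$. Moreover, $p(x|e)$ is proportional to $p(x)\eta^{k(x)}$, where $k(x)$ counts the failed checks, and $k(x)=0$ exactly when $x$ is honest.

Every $x$ has $p(x)\ge3^{-n}$, while the dishonest completions have total weight at most $\eta$. For a satisfiable formula, therefore, $p(c_0|e)\ge\frac{10}{11}\cdot\frac45>\frac12$. For an unsatisfiable one, $\overline p(c_0|e,*)\le16r\,2^{-\Lambda}$.

*The switches.* We choose them as follows.

(a) A single node gives $\Lambda=\Omega(\sqrt r)$.

(b) A path with $\lceil\sqrt q\rceil$ nodes gives $\Lambda=\Omega(r)$.

(c) Put $h:=\lfloor\log(n/r^{3/2})\rfloor$. If $h\ge h_0$, Lemma 4 gives $\Lambda=\Omega(hr)$, and the copies have at most $24\cdot2^hq^{3/2}\le n-1$ nodes. If $h<h_0$, use the path of (b).

(d) A star with $\lfloor n/r\rfloor$ leaves gives $\Lambda=\Omega(n/\sqrt r)$.

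The copies have at most $n-1$ nodes in (a), (b) and (d) as well. In every case $\Lambda=\Omega(\sqrt r)$, which absorbs the factor $16r$ for large $q$. $\square$

**Corollary 5** *Unless P=NP, in each case of Theorem 2 no polynomial-time safe filter has slack $g$, and no polynomial-time algorithm approximates $\overline p(c|e,*)$ within a factor $2^{g/3}$. In particular, for every $\delta>0$, no polynomial-time safe filter has slack $n^{1-\delta}$ on all polyforests of range at most two.*

**Proof of Corollary 5** A safe filter of slack $g$ keeps $c_0$ in the first alternative of Theorem 2 and discards it in the second. The first alternative also implies $\overline p(c_0|e,*)>1/2$, so the stated approximation separates the two when $g\ge3$. For the last claim use (d) with $n=r^k$ and a fixed integer $k>1/\delta$. $\square$

The test nodes are not needed for the statement on upper probabilities. That statement thus holds for plain naive Bayes models in case (a), and for forest-augmented ones in the other cases.

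## 4 A Filter Based on Linear Programming

### 4.1 Basic Definitions

For a class $c$, with $\ell$ as in (1), let

$$V(c):=\min_x\max_{c'}\ell^{c'}(x),\qquad W(c):=\min_P\max_{c'}\mathbb E_P\,\ell^{c'},$$

where $P$ ranges over the mass functions on completions. Since $\ell^c=0$, we have $0\le W(c)\le V(c)$.

By the minimax theorem, $W(c)>0$ exactly when some weighted geometric mean of the numbers $p(c',e,x)$, with weights independent of $x$, exceeds $p(c,e,x)$ for every $x$. Dominance is the special case in which all the weight is on one class.

**Theorem 6** *For every class $c$:*

*(i) $2^{-V(c)}/r\le\overline p(c|e,*)\le2^{-V(c)}$;*

*(ii) if $c$ is admissible, then $W(c)=0$;*

*(iii) if $\mathscr G$ is a polyforest, then $W(c)$ can be computed with error at most $1/2$ in polynomial time.*

### 4.2 The Algorithm

**Algorithm 1** *The input is an instance whose s-network is a polyforest. The output is a set of classes.*

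```
1  K := the undominated classes, computed as in [2];
2  foreach c in K {
3      w := an estimate of W(c) with error at most 1/2;
4      if w > 1/2 { remove c from K; }}
5  return K;
```

As an example, take a naive Bayes model with $k$ missing Boolean attributes and three classes $c_0,c_1,c_2$. Given these classes, each attribute equals one with probability $1/2$, $2/3$ and $1/3$, respectively. Let the prior be proportional to $1,(3/2)^k,(3/2)^k$. For a completion with $j$ ones,

$$p(c_0,x):p(c_1,x):p(c_2,x)=1:2^j:2^{k-j}.$$

The cases $j=0$ and $j=k$ show that $c_0$ is undominated. Yet its upper probability is below $2^{-k/2}$, so the slack of dominance is linear in $n$. On the other hand $\ell^{c_1}+\ell^{c_2}=k$, whence $W(c_0)\ge k/2$. Algorithm 1 discards $c_0$ as soon as $k\ge3$.

## 5 Rounding on S-networks

By Theorem 6, it remains to compare $V(c)$ with $W(c)$. We do this by replacing a mass function on completions with a single completion that has nearly the same vector $\ell$.

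### 5.1 From Mixtures to Completions

For a graph $F$, define

$$D(F):=\sup_{d}\ \min_{\sigma}\Big(\big\|\textstyle\sum_v\sigma_vd_v\big\|_\infty+\operatorname{cut}(\sigma)\Big),$$

where $d$ assigns a vector in $[-1,1]^r$ to every node and $\sigma$ assigns a sign to every node. Write $kF$ for the disjoint union of $k$ copies of $F$.

**Theorem 7** *Suppose that the range is at most $B$. For every class $c$ and every mass function $P$ on completions, there is a completion $z$ with*

$$\|\ell(z)-\mathbb E_P\,\ell\|_\infty\le B\sum_{j\ge0}2^{-j}D(2^j\mathscr G).$$

The proof merges completions in pairs. All the pairs of a round are balanced together, so they share one budget of cut edges. The bound consequently depends neither on the support of $P$ nor on the cardinalities of the attributes.

### 5.2 Balancing Forests

**Theorem 8** *Let $F$ be a forest with $N$ nodes and degree at most $\Delta\ge1$. With absolute implied constants:*

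*(a) $D(F)=O(\sqrt r)$ if $F$ has no edges;*

*(b) $D(F)\le4r$ if $F$ consists of disjoint paths;*

*(c) $D(F)=O\big(\Delta r\log(2+\Delta N/r^{3/2})\big)$;*

*(d) $D(F)=O\big(\sqrt\Delta\,N^{2/3}\log^{1/3}(2r)\big)$.*

### 5.3 Slack of the Algorithm

**Theorem 9** *Let $\mathscr G$ be a polyforest, and let the range be at most $B$. Let $\Gamma$ be any of the expressions in Theorem 8 that applies to $\mathscr G$, with $N=n$. Then, for some $g=O(B\Gamma)$ and every class $c$,*

$$2^{-W(c)-g}/r\le\overline p(c|e,*)\le2^{-W(c)}.$$

*Algorithm 1 runs in polynomial time, returns only undominated classes, keeps every admissible class, and has slack $g+\log r+1$.*

Fix $B\ge2$ and $\Delta\ge4$. In cases (a)–(c) the term $\log r$ is absorbed, and Theorem 9 matches Corollary 5. This proves the table in Section 1. It also shows that, unless P=NP, the best polynomial-time approximation factor for $\overline p(c|e,*)$ is $2^{\Theta(\Gamma)}$ in the same three regimes.

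We can also express the result through $n$ alone, for $r$ at most polynomial in $n$. On polyforests of bounded degree and range, Theorem 8(d) gives slack $O(n^{2/3}\log^{1/3}n)$. Theorem 2(b), with $n=\lceil r^{3/2}\rceil$, gives a lower bound $\Omega(n^{2/3})$ already on paths. The optimal exponent of $n$ is therefore $2/3$, unless P=NP.

## 6 Some Comments about Filtering

The two sides of the result use different notions of correctness, each in the stronger direction. Algorithm 1 keeps the optimal classes of every missingness process, and reads only the Markov blanket. The lower bound applies to filters that may read the whole network and need only respect data missing at random.

Observed nodes outside the blanket are needed in our reduction, since without them traditional classification would be easy on its instances. The tables of these nodes, and the prior of $C$, contain very small probabilities. The bounds $1/3$ and $2/3$ refer to the children of $C$ only.

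The lower bounds require the number of classes to grow. With bounded treewidth and cardinalities, the approximation scheme of [5] applies instead. Note also that slack measures how plausible the surviving classes are, and not how many they are.

Finally, the rounding argument appears only in the analysis. Algorithm 1 guarantees that each surviving class has a good completion, but does not produce one, because (F2) is used as an existence theorem.

## 7 Conclusions

On polyforests with bounded likelihood ratios, the room for improving dominance as a pre-processing step depends on the degree of the s-network. With unbounded degree, its worst-case slack is optimal up to a factor $n^\delta$, unless P=NP. With bounded degree, one linear program per class does much better. Under the same assumption, its slack is optimal up to a constant factor for isolated nodes, paths and trees, whenever $r^{3/2}\le n\le r^{O(1)}$.

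Three questions remain open. We have not determined the optimal dependence on a growing degree $\Delta$. For $r$ larger than $n^{2/3}$ and polynomial in $n$, our bounds for paths and trees differ by a factor of up to $\log^{1/3}n$. And we do not know whether a completion attaining the $O(r)$ bound on paths can be found in polynomial time.

## A Proofs and lemmas

**Lemma 10** *Let $\theta:=1/40$. For every sufficiently large $h$, one can construct in time $2^{O(h)}$ a forest $H$ of degree at most three, with at most $2^{h+2}$ nodes, and weights $\mu(v)\in\{0,1\}$ and rational $\nu(v)\in[-2,2]$, such that $\mu(H)\ge\theta^22^h$, $\nu(H)=0$, and*

$$\operatorname{cut}_H(S)+|\nu(S)|\ge\theta h/11\qquad\text{whenever}\qquad\tfrac1{20}\le\frac{\mu(S)}{\mu(H)}\le\tfrac{19}{20}.$$

**Proof of Lemma 10** Put $T:=2^h$ and $\tau:=\theta^2/20$. Take two disjoint complete binary trees $X$ and $Y$, each with $T$ leaves. Cuts without a subscript refer to $X\cup Y$. We first choose weights that make every large set expensive, and then restrict the forest to a set of least relative cost.

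*Sets with small cuts have few sizes.* In either tree, the number of leaves in a set $S$ equals

$$T\,\mathbf 1_S(\text{root})+\sum_{u\text{ parent of }v}\big(\mathbf 1_S(v)-\mathbf 1_S(u)\big)2^{\operatorname{height}(v)}.$$

Let $\mathscr N$ be the set of integers obtained from $0$ or $T$ by adding at most $k:=\lfloor\theta h\rfloor$ terms $\pm2^i$ with $0\le i<h$. If $\operatorname{cut}(S)\le\theta h$, both leaf counts of $S$ lie in $\mathscr N$. Counting multisets of terms,

$$|\mathscr N|\le2\binom{2h+k}{k}\le2\,(81\mathrm e)^{h/40}\le2\,T^{1/5}.$$

*Choice of weights.* We look for $j\in\{1,\dots,T\}$ such that $|ja/T-b|>h$ for all $a,b\in\mathscr N$ with $a\ge\tau T$. Each pair excludes at most $2h/\tau+1$ values of $j$. For large $h$ we have $4T^{2/5}(2h/\tau+1)<T$, so exhaustive search finds such a $j$.

Let $\mu$ be the indicator of the leaves of $X$. Let $\nu_0$ be $j/T$ on the leaves of $X$, $-1$ on the leaves of $Y$, and zero elsewhere. Define the *cost* of a set by

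$$w(S):=\operatorname{cut}(S)+|\nu_0(S)|.$$

By the choice of $j$,

$$\mu(S)\ge\tau T\quad\Longrightarrow\quad w(S)>\theta h.\tag{A.1}$$

There is also a set with $\mu=T$ and cost at most $h$. It consists of $X$ and of at most $h$ complete subtrees of $Y$ that cover exactly $j$ leaves, according to the binary expansion of $j$.

*Restriction.* Among the sets with $\mu(S)\ge\tau T$, let $S^*$ minimize $w(S)/\sqrt{\mu(S)}$. It can be found in time polynomial in $T$, since dynamic programming on the trees gives the least cut for each pair of leaf counts. Put $a^*:=\mu(S^*)$. By (A.1) and comparison with the set just described,

$$\theta h<w(S^*)\le h\sqrt{a^*/T}\le h.$$

Thus $a^*>\theta^2T$. Let $H$ be the forest induced by $S^*$, with the weights $\mu$ and

$$\nu(v):=\nu_0(v)-\mu(v)\,\nu_0(S^*)/a^*.$$

Then $\nu(H)=0$. For large $h$ we have $|\nu_0(S^*)|\le h\le a^*$, so $|\nu(v)|\le2$.

Now let $S\subseteq S^*$ have $t:=\mu(S)/a^*\in[1/20,19/20]$, and put $S':=S^*\setminus S$. Both $\mu(S)$ and $\mu(S')$ are at least $\tau T$. The minimality of $S^*$ gives

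$$w(S)+w(S')\ge\big(\sqrt t+\sqrt{1-t}\big)\,w(S^*)\ge\tfrac{13}{11}\,w(S^*).\tag{A.2}$$

On the other hand,

$$\operatorname{cut}(S)+\operatorname{cut}(S')=\operatorname{cut}(S^*)+2\operatorname{cut}_H(S),$$

while $\nu_0(S)=t\,\nu_0(S^*)+\nu(S)$ and $\nu_0(S')=(1-t)\,\nu_0(S^*)-\nu(S)$. Therefore

$$w(S)+w(S')\le w(S^*)+2\big(\operatorname{cut}_H(S)+|\nu(S)|\big).$$

Comparing with (A.2), we get $\operatorname{cut}_H(S)+|\nu(S)|\ge w(S^*)/11\ge\theta h/11$. $\square$

**Proof of Lemma 4** Take $H$ from Lemma 10, and put $a^*:=\mu(H)$ and $L:=\lceil\sqrt q\rceil$. Extend each node $v$ to a path of $L$ nodes starting at $v$, all with the weights of $v$. The new forest has degree at most four and at most $2^{h+3}\sqrt q$ nodes. Its total $\nu$-weight is zero, and its total $\mu$-weight is $M=a^*L$. For large $h$ we have $a^*/20\ge\kappa:=\theta h/22=h/880$, and in particular $M\ge\kappa\sqrt q$.

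Let $U$ be a set with $1/10<\mu(U)/M<9/10$. Let $S$ be its intersection with $H$, and let $k$ be the number of the new paths that contain a cut edge of $U$. Then

$$\operatorname{cut}(U)\ge\operatorname{cut}_H(S)+k,\qquad|\mu(U)/L-\mu(S)|\le k,\qquad|\nu(U)/L-\nu(S)|\le2k.$$

If $k\ge a^*/20$, then $\operatorname{cut}(U)\ge\kappa$. Otherwise $\mu(S)/a^*\in[1/20,19/20]$, and Lemma 10 gives

$$2\kappa\le\operatorname{cut}_H(S)+2k+|\nu(U)|/L\le2\big(\operatorname{cut}(U)+|\nu(U)|/\sqrt q\big).\qquad\square$$

**Proof of Theorem 6** By (1), $p(c|e,x)=1/\sum_{c'}2^{\ell^{c'}(x)}$. The sum lies between its largest term and $r$ times that term, which proves (i).

For (ii), let $c$ be optimal for the weights $m$, and take $P(x)$ proportional to $m(x)p(c,e,x)$. By Jensen's inequality, for every $c'$,

$$\mathbb E_P\,\ell^{c'}\le\log\mathbb E_P\,2^{\ell^{c'}}=\log\frac{\sum_xm(x)p(c',e,x)}{\sum_xm(x)p(c,e,x)}\le0.$$

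For (iii), call *scope* of a special node $v$ the set of missing variables among $v$ and its parents. The expectation $\mathbb E_P\,\ell$ is linear in the marginals of $P$ on the scopes. The incidence graph between missing variables of $\mathscr G$ and scopes is obtained from $\mathscr G$ by splitting each missing special node into two adjacent nodes. It is therefore a forest.

It follows that any mass functions on the scopes that agree on single variables are the marginals of some $P$. Indeed, root this forest and sample each scope conditionally on the variable above it. This is the usual exactness of local consistency on trees [14].

So $W(c)$ is the value of a linear program with one unknown for each configuration of each scope, the consistency constraints, and $r$ constraints bounding the objective. Its size is polynomial in that of the tables. Replacing every $\ell_v^{c'}(x)$ by a rational within $1/(2n)$ changes its value by at most $1/2$. $\square$

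**Proof of Theorem 7** We may assume $B>0$. Consider $2k$ completions $x^1,y^1,\dots,x^k,y^k$. To node $v$ of the $i$-th copy in $k\mathscr G$ assign the vector

$$d_{i,v}:=\big(\ell_v(x^i)-\ell_v(y^i)\big)/B\in[-1,1]^r.$$

Choose signs with $\|\sum\sigma_{i,v}d_{i,v}\|_\infty+\operatorname{cut}(\sigma)\le D(k\mathscr G)$. Let $z^i$ agree with $x^i$ on the missing variables with $\sigma_{i,v}=1$, and with $y^i$ on the others. If no arc entering $v$ is cut in the $i$-th copy, then

$$\ell_v(z^i)=\tfrac12\big(\ell_v(x^i)+\ell_v(y^i)\big)+\tfrac B2\,\sigma_{i,v}d_{i,v}.$$

The right-hand side always equals $\ell_v(x^i)$ or $\ell_v(y^i)$. So at each of the remaining pairs $(i,v)$, of which there are at most $\operatorname{cut}(\sigma)$, the two sides differ by at most $B$ in every coordinate. Summing,

$$\Big\|\frac1k\sum_i\ell(z^i)-\frac1{2k}\sum_i\big(\ell(x^i)+\ell(y^i)\big)\Big\|_\infty\le\frac{B\,D(k\mathscr G)}k.$$

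Suppose that $P$ is uniform on a list of $2^J$ completions, with repetitions allowed. Applying this step with $k=2^{J-1},\dots,2,1$ proves the theorem for $P$. Such mass functions are dense, and there are finitely many completions, so the general case follows by taking a limit. $\square$

**Lemma 11** *For any list $d_1,\dots,d_N\in\mathbb R^r$ there is $t\in[-1,1]^N$ such that $\sum_it_id_i=0$ and at most $r$ entries of $t$ are* fractional*, that is, different from $\pm1$. Moreover, replacing the fractional entries by arbitrary signs gives a sequence with at most $2r$ sign changes.*

**Proof of Lemma 11** Apply (F2) to the function equal to $d_i$ on $(i-1,i)$. Let $t_i$ be the average of the resulting sign function on that interval. A change point inside an interval creates at most one fractional entry, and accounts for at most two changes in the final sequence. A change point at an integer accounts for at most one. No other changes occur. $\square$

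**Lemma 12** *Let $F$ be a forest with $N$ nodes and degree at most $\Delta\ge1$, and let $b\ge1$ be an integer. One can delete at most $N/b$ edges so that every component has at most $1+\Delta(b-1)$ nodes.*

**Proof of Lemma 12** Root each tree. While some remaining node has a subtree of at least $b$ nodes, take a lowest such node and set its subtree aside, deleting the edge to its parent if there is one. This subtree has between $b$ and $1+\Delta(b-1)$ nodes. There are at most $N/b$ steps, and the components left at the end have fewer than $b$ nodes. $\square$

**Proof of Theorem 8** Fix vectors $d_v\in[-1,1]^r$.

Part (a) is (F3) with $t=0$.

For (b), list the nodes path by path, so that every edge joins consecutive nodes. Apply Lemma 11 and round the fractional entries arbitrarily. The signed sum has norm at most $2r$, and at most $2r$ edges are cut.

For (c), first apply Lemma 12 with $b=\lceil N/r\rceil$. This deletes at most $r$ edges and leaves pieces of at most $1+\Delta N/r$ nodes.

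Next, split every piece with more than $\sqrt r$ nodes by deleting the edges at a centroid. There are at most $\Delta$ such edges, and each resulting piece has at most half as many nodes. Repeat until all pieces have at most $\sqrt r$ nodes, and call the final pieces *atoms*. The recursion has depth at most

$$k:=1+\log(1+\Delta N/r^{3/2}).$$

List the atoms so that those of each intermediate piece are consecutive. A gap between consecutive atoms lies inside at most $k$ pieces that were split. It is therefore spanned by at most $\Delta k$ of the edges deleted in the recursion.

Give each atom the sum of its vectors, which has norm at most $\sqrt r$, and apply Lemma 11 to this list. Round the fractional entries by (F3), and let each node inherit the sign of its atom. The signed sum has norm at most $K\sqrt r\cdot\sqrt r=Kr$.

A cut edge is either one of the first $r$ deleted edges, or an edge deleted in the recursion that spans a sign change. There are at most $2r$ sign changes, so $D(F)\le Kr+r+2r\Delta k$.

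For (d), put $\lambda:=\ln(4r)$. If $N<\lambda$, constant signs give $D(F)\le N\le N^{2/3}\lambda^{1/3}$. Otherwise apply Lemma 12 with $b=\lceil(N/\lambda)^{1/3}\rceil$, and give independent uniform signs to the components. At most $N/b$ edges are cut, and the squares of the component sizes sum to at most $\Delta bN$. By Hoeffding's inequality and a union bound over the $r$ coordinates, the signed sum has norm at most $\sqrt{2\Delta bN\lambda}$ with probability at least $1/2$. Both contributions are $O(\sqrt\Delta\,N^{2/3}\lambda^{1/3})$. $\square$

**Proof of Theorem 9** Apply Theorem 8 to $2^j\mathscr G$, which has $2^jn$ nodes. Bounds (a) and (b) do not depend on $j$. Bound (c) grows by a factor $O(j+1)$, and bound (d) by a factor $2^{2j/3}$. In each case the series in Theorem 7 is $O(\Gamma)$.

Taking $P$ optimal for $W(c)$, we obtain $W(c)\le V(c)\le W(c)+g$ with $g=O(B\Gamma)$. Theorem 6(i) now gives the bounds on the upper probability.

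Algorithm 1 takes polynomial time by [2] and Theorem 6(iii). An admissible class is undominated and has $W(c)=0$, so it is kept. A class that is kept has $W(c)\le1$, and hence upper probability at least $2^{-g-1}/r$. $\square$
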